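\documentclass[oneside]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\bA}{\mathbf{A}}\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}\newcommand{\QQ}{\mathbb{Q}}\newcommand{\II}{\mathbb{I}}
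\newcommand{\cI}{\mathcal{I}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{E}}\newcommand{\oE}{\overline{E}}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\dev}{dev}\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\Large\bf Robust Sparse Signal Recovery with Any Fraction of Outliers:\\ A Score-Based Pursuit Approach Beyond LAD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study exact recovery of an $s$-sparse signal in $\R^n$ from $m$ Gaussian measurements, of which only a fraction $\alpha$ is free of outliers. The outliers are arbitrary but do not depend on the matrix. Xu, Li and Zheng gave a pursuit method based on least absolute deviations (LAD), with an $s$-iteration guarantee for nearly flat signals and $\alpha>1/2$. For small $\alpha$, the best polynomial-time guarantees known to us scale as $\alpha^{-2}$. We replace the sign function of LAD by a nonmonotone score whose scale is read from the residual. For every $\alpha\in(0,1]$, the resulting polynomial-time algorithm recovers every $s$-sparse signal exactly, in at most $s$ outer iterations and without knowing $s$, from
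$O\big(s\log(en/s)/(\alpha^2\log(e/\alpha))\big)$
measurements. This improves on the $\alpha^{-2}$ rate even for dense signals. For fixed $\alpha$ and $s=n^{o(1)}$, a graded variant needs only $(2+\epsilon)s\log n/I(\alpha)$ measurements, where $I(\alpha)$ is a least Fisher information. This threshold lies strictly below that of optimally tuned LAD for all $\alpha\in(0,1)$, and we prove that $I(\alpha)\sim\pi^{-2}\alpha^2\log(1/\alpha)$ as $\alpha\to0$. A lower bound for low-degree tests matches the threshold, including the constant $2$.

\section{Introduction}

\subsection{Problem Setup}

Let $\bA\in\R^{m\times n}$ have i.i.d.\ $\mathcal N(0,1)$ entries; the choice of variance is immaterial. We wish to find an $s$-sparse vector $\bx_0$ from
\begin{equation}\label{model}
\bb=\bA\bx_0+\be,\qquad \|\be\|_0\le pm,\qquad \alpha:=1-p\in(0,1].
\end{equation}
The outlier vector $\be$ is fixed before $\bA$ is drawn. Its support $T$, its signs and its magnitudes are otherwise unrestricted. Such outliers are often called oblivious. Some independence is necessary when $p\ge1/2$, since otherwise half of the measurements could come from a second signal. Our algorithms receive $\bA$, $\bb$ and the lower bound $\alpha$ on the clean fraction. They do not receive $s$.

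The standard tool for \eqref{model} is the LAD loss $\|\bb-\bA\bx\|_1$. We ask how many measurements an efficient method needs as a function of $s$, $n$ and $\alpha$, and whether LAD attains that number.

\subsection{Related Work}

Earlier methods are of two kinds: convex programs and thresholding algorithms.

Convex programs tolerate outlier fractions close to one \cite{NT,FM}. Their known guarantees require order $s\log n/\alpha^2$ measurements for sparse signals \cite{DLNNST} and $n/\alpha^2$ for dense ones \cite{DNS}. For LAD with the ideal constraint $\|\bx\|_1\le\|\bx_0\|_1$, the phase transition is known precisely \cite{FM,SCL}. When $\alpha\in(0,1)$ is fixed and $1\ll s\ll n$, it occurs at
\begin{equation}\label{lad}
m\sim\frac{2s\log(n/s)}{I_1(\alpha)},\qquad
I_1(\alpha):=\max_{t\ge0}\Big\{\alpha\big(1-\E(|Z|-t)_+^2\big)-(1-\alpha)t^2\Big\},
\end{equation}
where $Z\sim\mathcal N(0,1)$. As $\alpha\to0$, $I_1(\alpha)\sim2\alpha^2/\pi$. In the dense case, $O(n/\alpha)$ measurements suffice if computation is unlimited. Diakonikolas et al.\ \cite{DGKLP} observe that the known polynomial-time algorithms need $\Omega(n/\alpha^2)$, and they prove a statistical query lower bound of order $\sqrt n/\alpha^2$ up to logarithms. The rate $n/\alpha^2$ is the conjectured computational threshold; see also \cite{CS}. Outliers chosen after seeing $\bA$ form a different problem, in which LAD breaks down at $p\approx0.239$ \cite{KP}.

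On the thresholding side, hard thresholding pursuit and its graded form were introduced for least squares in \cite{Fou,BFH}. Without outliers, orthogonal matching pursuit succeeds with $O(s\log n)$ Gaussian measurements \cite{TG}, and asymptotically with $2s\log n$ \cite{FR}. Our starting point is the graded LAD algorithm GFHTP$_1$ of Xu, Li and Zheng \cite{XLZ}. Their Theorem 3.5 states that its $s$-th iterate equals $\bx_0$ with high probability if $m\ge Cs\log n$, $p<1/2$, the nonzero magnitudes of $\bx_0$ differ by a factor at most $\lambda$, and the step size satisfies an inequality involving $\lambda$ and $p$. For general signals, their Theorem 3.2 gives a contraction from iteration $s$ onward.

\subsection{Motivation and Contributions}

If the current error is $\bv$, each residual entry is $\eta_i$ plus a Gaussian variable with standard deviation $\|\bv\|_2$. The strength of the LAD subgradient depends only on the height of the residual density at zero. The clean measurements, however, add a Gaussian bump of known shape to that density. Intuitively, the outliers must either leave this bump visible or hide it under a much higher density, and both cases can be exploited. The relevant quantity is
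\begin{equation}\label{Idef}
I(\alpha):=\inf\{\cI(G):G(\{0\})\ge\alpha\},\qquad
\cI(G):=\int\frac{(f_G')^2}{f_G},\qquad f_G:=\varphi*G,
\end{equation}
where $G$ ranges over probability measures on $\R$ and $\varphi$ is the standard Gaussian density. Our contributions are the following.
\begin{itemize}
\item[(a)] \textbf{All Signals, All Outlier Fractions, Fewer Measurements.} We obtain exact recovery in at most $s$ outer iterations, with no flatness condition and for every $p<1$. The factor $\alpha^{-2}$ in the measurement count is reduced by $\log(e/\alpha)$ (Theorem \ref{thmA}).
\item[(b)] \textbf{An Explicit Threshold below That of LAD.} A graded algorithm succeeds with $(2+\epsilon)s\log(ns)/I(\alpha)$ measurements (Theorem \ref{thmB}). We have $I(\alpha)>I_1(\alpha)$ on $(0,1)$, and $I(\alpha)/I_1(\alpha)\sim\log(1/\alpha)/(2\pi)$ as $\alpha\to0$ (Proposition \ref{propI}).
\item[(c)] \textbf{A Matching Low-Degree Lower Bound.} Low-degree tests fail below the order in (a) when $s\le n^{1/2-c}$, and below the threshold in (b) when $s=n^{o(1)}$ (Theorem \ref{thmC}).
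\end{itemize}
Table \ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{Guarantees for \eqref{model}. The second and fourth rows take $\alpha$ fixed and $1\ll s=n^{o(1)}$.}\label{tab}
\resizebox{\textwidth}{!}{\begin{tabular}{|c|c|c|c|c|}\hline
Method & Signals & Outliers & Measurements & Outer iterations\\\hline
GFHTP$_1$ \cite{XLZ} & nearly flat & $p<1/2$ & $Cs\log n$ & $s$\\
Tuned LAD \cite{FM,SCL} & all & $p<1$ & $(2+\epsilon)s\log n/I_1(\alpha)$ & $-$\\\hline
SHTP (Theorem \ref{thmA}) & all & $p<1$ & $Cs\log(en/s)/(\alpha^2\log(e/\alpha))$ & $\min\{s,1+\log_6(\lambda\sqrt s)\}$\\
GSP (Theorem \ref{thmB}) & all & $p<1$ & $(2+\epsilon)s\log n/I(\alpha)$ & $s$\\\hline
\end{tabular}}
\end{table}

Several ingredients come from earlier work. The variational problem \eqref{Idef} goes back to Mallows and was studied by Bickel and Collins \cite{BC}. The number $1-I(\alpha)$ is the minimax risk of sparse scalar denoising, which Donoho, Johnstone and Montanari \cite{DJM} linked to phase transitions of message passing in the proportional regime. They also noted its advantage over soft thresholding. We have not found the asymptotics of $I(\alpha)$ at $\alpha=0$ in the literature. Our update is a one-step M-estimator \cite{Bic}, and one of our scale tests is the criterion of Stein's risk estimate and of score matching \cite{Ste,Hyv}. The thresholding estimate follows \cite{Fou}, and the decoupling of the inactive columns follows \cite{TG}. Lattice-valued outliers were used as hard instances in \cite{DGKLP}. Our lower bound combines conditioning, which gave the constant $2$ for sparse regression without outliers in \cite{BEHSWZ}, with coordinate degree \cite{Kun} and the Hermite expansion of single-index models \cite{DPLB}.

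\subsection{Organization and Notations}

Section \ref{secalg} describes the algorithms and Section \ref{secres} states the theorems. Section \ref{secroad} isolates the key propositions, and Section \ref{seccon} concludes. The appendices contain the proofs.

We write $[[n]]=\{1,\dots,n\}$ and $S=\supp(\bx_0)$. The rows of $\bA$ are $\ba_i^\top$. The vector $\bx_\Omega$ agrees with $\bx$ on $\Omega$ and vanishes elsewhere. Scalar functions act on vectors entrywise, $\II$ denotes an indicator, and $Z$ is a standard Gaussian variable. The letter $C$ denotes absolute constants that may change from line to line. Ties are broken by the smallest index.

\section{Solving Algorithms}\label{secalg}

\subsection{Parameter Description}

A \emph{score triple} $(\psi,\chi,J)$ consists of a Lipschitz score $\psi$, a test function $\chi$ and a level $J>0$. For a residual $\br\in\R^m$ we compute three quantities.
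\begin{itemize}
\item[(i)] The quantile $q(\br)$ is the $\lceil\alpha m\rceil$-th smallest of $|r_1|,\dots,|r_m|$.
\item[(ii)] The scale $\sigma(\br)$ is the smallest grid point $\sigma=(1+1/m)^jq(\br)/m$, $j=0,1,\dots$, such that $\sigma\le mq(\br)$ and
\begin{equation}\label{test}
\frac1m\sum_{i=1}^m\chi(r_i/\sigma)\ge J.
\end{equation}
\item[(iii)] With $\sigma=\sigma(\br)$, the step is
\begin{equation}\label{step}
\bd(\br)=\frac{\sigma\,\bA^\top\psi(\br/\sigma)}{\sum_{i=1}^m\psi'(r_i/\sigma)}.
\end{equation}
We put $\bd(\br)=\mathbf0$ if $q(\br)=0$ or if no grid point passes \eqref{test}.
\end{itemize}
We use two triples. For both, \eqref{test} makes the denominator in \eqref{step} positive.

\emph{The explicit triple.} Put $\Lambda=\log(e/\alpha)$, $N=\lceil\sqrt\Lambda/10\rceil$, $R=3\sqrt\Lambda$ and $\iota=\II_{[-R,R]}$. Define
\begin{equation}\label{explicit}
\begin{gathered}
w(y)=\sqrt2\,e^{-y^2/2}\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)e^{k^2}\cos(2ky),\\
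\psi(y)=\int_0^y\Big(w+\frac2R\Big)\iota,\qquad \chi=\Big(w+\frac1R\Big)\iota,\qquad J=\frac{\alpha N}2,
\end{gathered}
\end{equation}
with $\psi'=(w+2/R)\iota$. Outside $[-R,R]$, this $\psi$ is a multiple of the sign function used by LAD.

\emph{The minimax triple.} Given $\epsilon\in(0,1]$, put $\delta=\epsilon/100$. By Proposition \ref{propI}(iv) there is $\psi\in C_c^\infty(\R)$, depending only on $\alpha$ and $\epsilon$, with
\begin{equation}\label{minimax}
\int(2\psi'-\psi^2)f_G\ge(1-\delta)I(\alpha)\quad\text{whenever }G(\{0\})\ge\alpha.
\end{equation}
Take this $\psi$, together with $\chi=2\psi'-\psi^2$ and $J=(1-2\delta)I(\alpha)$.

\subsection{Score-Based Hard Thresholding Pursuit (SHTP) Algorithm}

Algorithm \ref{algP} fits the signal on a candidate support $\Omega$ and uses only the columns in $\Omega$. Score steps alone converge linearly. The least squares restarts make the answer exact after a number of operations that does not depend on the magnitudes in $\bx_0$ and $\be$.

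\begin{algorithm}[ht]
\caption{$\mathrm{Pursuit}(\Omega)$}\label{algP}
\begin{algorithmic}[1]
\State Set $W=[[m]]$ and $L=1+\lceil5\log_{10}m\rceil$.
\For{$t=1,\dots,m$}
\State Let $\bu$ be the least-norm minimizer of $\|(\bb-\bA\bu)_W\|_2$ subject to $\supp(\bu)\subseteq\Omega$.
\State Repeat $L$ times: $\bu\gets\bu+\bd(\bb-\bA\bu)_\Omega$. Call the result $\bu^t$.
\State Delete from $W$ the index $i\in W$ with the largest $|(\bb-\bA\bu^t)_i|$.
\EndFor
\State \Return the vector $\bu^t$ with the smallest $\|\bd(\bb-\bA\bu^t)_\Omega\|_2$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{algA} alternates this routine with hard thresholding. Its budget $K$ is the largest integer in $[[n]]$ with $K\log(en/K)\le c_0m\alpha^2\Lambda$, where $c_0$ is the constant of Theorem \ref{thmA}. Thus $K$ is computed from $m$, $n$ and $\alpha$ alone.

\begin{algorithm}[ht]
\caption{SHTP, run with the explicit triple}\label{algA}
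\begin{algorithmic}[1]
\State Set $k=0$, $\bx^0=\mathbf0$, $S^0=\emptyset$.
\While{$q(\bb-\bA\bx^k)>0$ and $k<K$}
\State Let $S^{k+1}$ index the $K$ entries of $\bx^k+\bd(\bb-\bA\bx^k)$ of largest magnitude.
\State Set $\bx^{k+1}=\mathrm{Pursuit}(S^{k+1})$ and $k\gets k+1$.
\EndWhile
\State \Return $\bx^k$.
\end{algorithmic}
\end{algorithm}

\subsection{Graded Score Pursuit (GSP) Algorithm}

Algorithm \ref{algB} has no budget. As in GFHTP$_1$, its $k$-th support has $k$ elements.

\begin{algorithm}[ht]
\caption{GSP, run with the minimax triple}\label{algB}
\begin{algorithmic}[1]
\State Set $k=0$, $\bx^0=\mathbf0$, $S^0=\emptyset$.
\While{$q(\bb-\bA\bx^k)>0$ and $k<\min\{m,n\}$}
\State Form $S^{k+1}$ by adding to $S^k$ the index $j\notin S^k$ with the largest $|\bd(\bb-\bA\bx^k)_j|$.
\State Set $\bx^{k+1}=\mathrm{Pursuit}(S^{k+1})$ and $k\gets k+1$.
\EndWhile
\State \Return $\bx^k$.
\end{algorithmic}
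\end{algorithm}

The scale grid has $O(m\log m)$ points, and each least squares problem costs $O(m^3)$. Hence an outer iteration of either algorithm uses $O(mn+m^4)$ arithmetic operations, comparisons and evaluations of $\psi,\psi',\chi$. This can exceed the cost of an iteration of GFHTP$_1$; we have not optimized it.

\section{Our Theoretical Results}\label{secres}

\subsection{Foundational Quantity: The Least Fisher Information}

\begin{proposition}\label{propI}
The function $I$ in \eqref{Idef} has the following properties.
\begin{itemize}
\item[\rm(i)] It is convex, and $2\alpha^2/\pi\le I(\alpha)\le1$.
\item[\rm(ii)] As $\alpha\to0$, $I(\alpha)\sim\pi^{-2}\alpha^2\log(1/\alpha)$. Consequently $I(\alpha)\asymp\alpha^2\log(e/\alpha)$ on $(0,1]$.
\item[\rm(iii)] $I(\alpha)>I_1(\alpha)$ for every $\alpha\in(0,1)$.
\item[\rm(iv)] For every $\delta>0$, some $\psi\in C_c^\infty(\R)$ satisfies \eqref{minimax}.
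\end{itemize}
\end{proposition}

\subsection{Exact Recovery for General Sparse Signals}

Our first theorem is nonasymptotic and uniform in the signal.

\begin{theorem}\label{thmA}
There is an absolute constant $c_0>0$ with the following property. Let $\alpha\in(0,1]$ and $1\le s\le n$, fix $\be$ with $\|\be\|_0\le(1-\alpha)m$, and assume
\begin{equation}\label{mA}
m\ge\frac{s\log(en/s)}{c_0\,\alpha^2\log(e/\alpha)}.
\end{equation}
With probability at least $1-\exp(-c_0m\alpha^2\log(e/\alpha))$, the following holds for all nonzero $s$-sparse $\bx_0$ simultaneously. The iterates of SHTP satisfy $\|\bx^k-\bx_0\|_2\le6^{-k}\|\bx_0\|_2$, and the algorithm returns exactly $\bx_0$ after at most
\[
\min\{s,\ 1+\log_6(\lambda\sqrt s)\}
\]
outer iterations. Here $\lambda$ is the ratio of the largest to the smallest nonzero magnitude in $\bx_0$.
\end{theorem}

\begin{remark}
If $\bx_0=\mathbf0$, both algorithms return it at once. Taking $s=n$ in Theorem \ref{thmA} gives exact dense regression in polynomial time from $O(n/(\alpha^2\log(e/\alpha)))$ measurements. The conjectured threshold $n/\alpha^2$ discussed in \cite{DGKLP,CS} can therefore hold only up to logarithmic factors.
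\end{remark}

\subsection{Exact Recovery with the Sharp Constant}

The next theorem has the conclusion of \cite[Theorem 3.5]{XLZ}, for all signals and all $p<1$, with an explicit constant.

\begin{theorem}\label{thmB}
Fix $\alpha,\epsilon\in(0,1]$. There are $n_0$ and $c>0$, depending only on $\alpha$ and $\epsilon$, such that the following holds for $n\ge n_0$. Fix $\bx_0$ with $\|\bx_0\|_0=s\ge1$ and $\be$ with $\|\be\|_0\le(1-\alpha)m$, and assume
\begin{equation}\label{mB}
m\ge\frac{(2+\epsilon)\,s\log(ns)}{I(\alpha)}.
\end{equation}
With probability at least $1-n^{-c}$, GSP stops at iteration $s$, and
\[
S^s=\supp(\bx_0),\qquad\bx^s=\bx_0.
\]
\end{theorem}

\begin{remark}
Let $1\ll s=n^{o(1)}$ and $\alpha\in(0,1)$. By Proposition \ref{propI}(iii), the bound \eqref{mB} is below the LAD transition \eqref{lad} once $\epsilon$ is small. As $\alpha\to0$, the two coefficients of $s\log n$ behave as
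\[
\frac2{I(\alpha)}\sim\frac{2\pi^2}{\alpha^2\log(1/\alpha)},\qquad\frac2{I_1(\alpha)}\sim\frac{\pi}{\alpha^2}.
\]
The gain is unbounded, although it grows slowly.
\end{remark}

\subsection{A Matching Lower Bound for Low-Degree Tests}

Let $G$ be a probability measure on $\R$. Under $\PP$, draw a uniform $s$-subset $S$ of $[[n]]$, and then a unit vector $\bx_0$ with support $S$ according to any law. Independently draw $\bA$ and i.i.d.\ outliers $\eta_i\sim G$, and set $\bb=\bA\bx_0+\be$. Under $\QQ$, let $\bA$ and $\bb$ be independent with the same marginals as under $\PP$.

A statistic $F(\bA,\bb)$ has \emph{column degree at most $D$} if it is a finite sum of functions in $L^2(\QQ)$, each depending only on $\bb$ and at most $D$ columns of $\bA$. This class contains all polynomials of degree $D$ in $\bA$ whose coefficients are square-integrable functions of $\bb$.

\begin{theorem}\label{thmC}
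For each $\epsilon\in(0,1]$ there is $c>0$ with the following property. Let $n\to\infty$, where $m,s,G,D$ may depend on $n$. Assume that $\|\bx_0\|_\infty^2\le(1+\epsilon/12)/s$ almost surely, that $D\le c\,\cI(G)^2s$, and that one of the following holds:
\begin{itemize}
\item[\rm(i)] $s\le n^c$ and $m\le(2-\epsilon)s\log n/\cI(G)$;
\item[\rm(ii)] $s^2/n\to0$ and $m\le s\log(n/s^2)/(2\cI(G))$.
\end{itemize}
Then, uniformly over $F\in L^2(\PP)$ of column degree at most $D$,
\[
|\E_\PP F-\E_\QQ F|\le o(1)\Big(\sqrt{\Var_\PP F}+\sqrt{\Var_\QQ F}\Big).
\]
\end{theorem}

\begin{remark}
Choose $G$ nearly optimal in \eqref{Idef}, so that each measurement is clean with probability at least $\alpha$. Then (i) matches \eqref{mB} for $s=n^{o(1)}$, and (ii) matches the order of \eqref{mA} for $s\le n^{1/2-c}$. Recovery is at least as hard as this test when $\alpha m\ge2s\to\infty$. Indeed, under $\PP$ the signal satisfies more than $s$ equations with high probability, while under $\QQ$ almost surely no $s$-sparse vector does. Theorem \ref{thmC} concerns a restricted class of statistics, and it is informative when $\cI(G)^2s$ is large. It is evidence of computational hardness, not a lower bound for all polynomial-time algorithms.
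\end{remark}

\section{The Roadmap and Keystone of Our Proofs}\label{secroad}

\subsection{The Roadmap and Keystone of the Proof of Theorem \ref{thmA}}

Both recovery theorems rest on the fact that the step \eqref{step} estimates the error $\bv=\bx_0-\bx$, in length as well as in direction.

\begin{definition}\label{defacc}
Let $\cS$ be a family of subsets of $[[n]]$. The step is \emph{$\delta$-accurate on $\cS$} if, for every nonzero $\bv$ supported in a member of $\cS$, the residual $\br=\be+\bA\bv$ satisfies:
\begin{itemize}
\item[\rm(A1)] $q(\br)\ge\|\bv\|_2/m$ and $\|\bA\bv\|_2\le m\|\bv\|_2$;
\item[\rm(A2)] $\sigma(\br)$ exists and $\sigma(\br)\le\|\bv\|_2$;
\item[\rm(A3)] $\|(\bd(\br)-\bv)_\Omega\|_2\le\delta\|\bv\|_2$ for all $\Omega\in\cS$.
\end{itemize}
\end{definition}
For $\bv=\mathbf0$ we have $q(\br)=0$, so (A3) holds as well. By (A1), the stopping test $q=0$ is met exactly when $\bv=\mathbf0$.

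The first key step is probabilistic. Gaussian smoothing turns the function $w$ in \eqref{explicit} into a damped Fej\'er kernel, which is nonnegative, has bounded integral and has height $N$ at zero. Each clean row therefore contributes order $N$ to the mean of $\psi'$, while distant outliers add only bounded noise. The oscillations of $w$ are large, but they are confined to a window. If many residuals lie in that window, the term $2/R$ supplies enough additional signal.

\begin{proposition}[Accuracy of the Explicit Triple]\label{propA}
Assume \eqref{mA} with $c_0$ small enough. With probability at least $1-\exp(-c_0m\alpha^2\Lambda)$, the step defined by \eqref{explicit} is $\frac1{10}$-accurate on the family of all sets of size $\min\{2K,n\}$.
\end{proposition}

The second key step is deterministic.

\begin{proposition}[Error of the Pursuit Step]\label{propP}
Let $m\ge5$ and $\delta\le1/10$. Suppose that the step is $\delta$-accurate on $\cS$ and that $S\cup\Omega$ lies in a member of $\cS$. Then $\bx=\mathrm{Pursuit}(\Omega)$ satisfies
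\[
\|(\bx-\bx_0)_\Omega\|_2\le5\delta\,\|(\bx_0)_{S\setminus\Omega}\|_2.
\]
In particular, $\bx=\bx_0$ if $S\subseteq\Omega$.
\end{proposition}

These propositions show that the norm of the missed part of $\bx_0$ falls by a factor $6$ in each iteration. A counting argument then bounds the number of iterations by $s$.

\subsection{The Roadmap and Keystone of the Proofs of Theorems \ref{thmB} and \ref{thmC}}

For GSP, accuracy is needed only on the true support.

\begin{proposition}[Accuracy of the Minimax Triple]\label{propB}
There is $c_1>0$, depending only on $\alpha$ and $\epsilon$, such that the following holds if $1\le s\le c_1m$. With probability at least $1-e^{-c_1m}$, the step defined by the minimax triple is $(\epsilon/100)$-accurate on $\{S\}$.
\end{proposition}

The test \eqref{test} also bounds the variance of each coordinate of $\bd$ outside $S$ by $\|\bv\|_2^2/(mJ)$. Comparing this noise with the signal level $\|\bv\|_2/\sqrt s$ gives \eqref{mB}. Conversely, a small set of $\ell$ active columns has log-likelihood ratio at most about $\ell m\cI(G)/(2s)$. Theorem \ref{thmC} follows by comparing this quantity with $\ell\log n$.

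\section{Conclusions}\label{seccon}

For outliers that do not depend on the Gaussian matrix, exact recovery in $s$ outer iterations needs neither a flat signal nor a clean majority. A nonmonotone score uses fewer measurements than LAD, by a factor of order $\log(1/\alpha)$ for small $\alpha$. For $s=n^{o(1)}$, our algorithm and the low-degree bound meet at $2s\log n/I(\alpha)$. We have not determined the sharp constant when $s$ is a power of $n$, and we have not studied dense noise or numerical performance.

\appendix
\section*{Appendices}

\section{Proof for General Sparse Signals}

\subsection{Preliminaries}

We use three standard facts. Below, $\varepsilon_i$ are independent random signs.
\begin{itemize}
\item[(F1)] (\cite[Lemma 2.3.7]{VW}) If $X_1,\dots,X_m$ are independent and $t^2\ge8\sup_g\sum_i\Var g(X_i)$, then
\[
\PP\Big(\sup_g\Big|\sum_i(g(X_i)-\E g(X_i))\Big|>t\Big)\le4\,\PP\Big(\sup_g\Big|\sum_i\varepsilon_ig(X_i)\Big|>t/4\Big).
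\]
\item[(F2)] (\cite[Theorem 8.3.18]{Ver}) A class of indicators of VC dimension $V$ has $L^2(\mu)$ covering numbers at most $(2/u)^{CV}$ at radius $u\in(0,1)$, for every probability measure $\mu$.
\item[(F3)] (\cite[Theorem 8.1.6]{Ver}) Let $\mathcal T\subset\R^m$ lie in the centered Euclidean ball of radius $r$ and have covering numbers $\mathcal N(u)$. For $t\ge1$, with probability at least $1-2e^{-t}$,
\[
\sup_{\bz\in\mathcal T}\Big|\sum_i\varepsilon_iz_i\Big|\le C\int_0^r\sqrt{\log\mathcal N(u)}\,du+Cr\sqrt t.
\]
\end{itemize}

Let $\cS$ be a family of sets of size $k\ge1$. Take $\bv$ supported in a member of $\cS$ and $\sigma>0$, and put $y_i=(\eta_i+\ba_i^\top\bv)/\sigma$. For a bounded function $g$ define
\begin{gather*}
\hE g=\frac1m\sum_ig(y_i),\qquad\oE g=\frac1m\sum_i\E g(y_i),\\
\dev(g)=|\hE g-\oE g|+\max_{\Omega\in\cS}\Big\|\frac1m\sum_i\big(\ba_ig(y_i)-\E\,\ba_ig(y_i)\big)_\Omega\Big\|_2.
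\end{gather*}
All expectations are computed with $(\bv,\sigma)$ held fixed. Note that $\dev$ is a seminorm.

\begin{lemma}\label{lemdev}
There is an absolute constant $C_0\ge12$ with the following property. Let $\Delta m\ge C_0(k+\log|\cS|)$ and $\sqrt\Delta\le\beta\le1$. With probability at least $1-e^{-\Delta m/3}$, for all $\bv$ and $\sigma$ as above and all intervals $B\subseteq\R$, bounded or not,
\[
\|\bA\bv\|_2\le6\sqrt m\,\|\bv\|_2,\qquad\text{and}\qquad\oE\II_B\le\beta\ \Longrightarrow\ \dev(\II_B)\le C\sqrt\Delta\,\beta^{1/4}.
\]
\end{lemma}

\begin{proof}
Each set $\{(\ba,t):(t+\ba^\top\bv)/\sigma\in B\}$ is an intersection of at most two halfspaces in $k+1$ coordinates. These sets form a union of $|\cS|$ classes of VC dimension at most $Ck$. By (F2), their covering numbers are at most $(2/u)^{\Delta m}$ if $C_0$ is large.

Let either $\xi_i=1$ for all $i$, or $\xi_i=\ba_i^\top\bz$ for a fixed unit vector $\bz$. Call $(\bv,\sigma,B)$ admissible if $\oE\II_B\le\beta$. In that case the Cauchy--Schwarz inequality gives $\sum_i\E\xi_i^2\II_B(y_i)\le m\sqrt{3\beta}$. So (F1) applies at $t=Cm\sqrt\Delta\beta^{1/4}$.

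Condition on $\bA$. Suppose that, for some $\varrho\le3$ and all admissible triples,
\begin{equation}\label{radius}
\sum_i\xi_i^2\le9m,\qquad\sum_i\xi_i^2\II_B(y_i)\le\varrho^2m.
\end{equation}
Apply the covering bound to the measure with weights proportional to $\xi_i^2$. The vectors $(\xi_i\II_B(y_i))_i$ then have covering numbers at most $(C/u)^{\Delta m}$ at radius $u\sqrt m$, for $u\le3$. By (F3), with conditional probability at least $1-2e^{-\Delta m}$,
\begin{equation}\label{rad}
\sup\Big|\frac1m\sum_i\varepsilon_i\xi_i\II_B(y_i)\Big|\le C\sqrt\Delta\,\varrho\sqrt{\log(6/\varrho)}.
\end{equation}

First use this with $\xi_i=1$, $\varrho=1$ and all triples. By (F1), outside an event of probability $Ce^{-\Delta m}$ we have $|\hE\II_B-\oE\II_B|\le C\sqrt\Delta$ for all triples. Every admissible triple then has $y_i\in B$ for at most $\theta m$ indices, where $\theta=\min\{1,C\beta\}\ge\Delta$.

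For Gaussian $\xi_i$, use concentration of the norm and a union bound over the at most $(e/\theta)^{\theta m}$ index sets of size at most $\theta m$. With probability at least $1-2e^{-\Delta m}$, we have $\sum_i\xi_i^2\le9m$, and the sum of $\xi_i^2$ over each such set is at most $Cm\theta\log(e/\theta)$. For both choices of $\xi_i$, therefore, \eqref{radius} holds with $\varrho=\min\{3,C\beta^{1/3}\}$ outside an event of probability $Ce^{-\Delta m}$. The right side of \eqref{rad} is then at most $C\sqrt\Delta\beta^{1/4}$. By (F1), a bound of the same order holds for the centered sums, with failure probability $Ce^{-\Delta m}$.

Finally, let $\bz$ range over $\frac12$-nets of the unit spheres of $\R^\Omega$, $\Omega\in\cS$. These have at most $5^k|\cS|\le e^{\Delta m/2}$ points in total, and passing to the spheres costs a factor $2$. This gives both assertions, because $Ce^{-\Delta m/2}\le e^{-\Delta m/3}$ for large $C_0$.
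\end{proof}

We record four elementary consequences of the definitions.

\emph{Smooth functions.} If $g$ is $C^1$ on $[-R,R]$ and zero elsewhere, then $g=g(-R)\II_{[-R,R]}+\int_{-R}^Rg'(t)\II_{[t,R]}\,dt$. Hence
\begin{equation}\label{bv}
\dev(g)\le\Big(\|g\|_\infty+\int_{-R}^R|g'|\Big)\sup_{B\subseteq[-R,R]}\dev(\II_B).
\end{equation}

\emph{The quantile.} Take $\sigma=\|\bv\|_2$ and $B_0=[-\alpha/4,\alpha/4]$. Each $y_i$ has density at most $(2\pi)^{-1/2}$, so $\oE\II_{B_0}\le\alpha/4$. Therefore
\begin{equation}\label{small}
\dev(\II_{B_0})\le\alpha/2\quad\Longrightarrow\quad q(\be+\bA\bv)\ge\alpha\|\bv\|_2/4.
\end{equation}
Together with $\|\bA\bv\|_2\le6\sqrt m\|\bv\|_2$, this gives (A1) when $\alpha m\ge36$.

\emph{The grid.} At least $\lceil\alpha m\rceil$ rows are clean, so
\begin{equation}\label{qup}
q(\be+\bA\bv)\le\|(\bA\bv)_{T^c}\|_\infty.
\end{equation}
Under (A1) we thus have $q/m\le\|\bv\|_2\le mq$. The grid then contains a point $\sigma_*$ with $1\le\|\bv\|_2/\sigma_*\le1+1/m$. To prove (A2), it suffices to show that $\sigma_*$ passes \eqref{test}.

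\emph{The step.} Gaussian integration by parts gives $\sigma\E\,\ba_i\psi(y_i)=\bv\,\E\psi'(y_i)$. At $\sigma=\sigma(\br)$ it follows that
\[
(\hE\psi')\,(\bd(\br)-\bv)=\frac\sigma m\sum_i\big(\ba_i\psi(y_i)-\E\,\ba_i\psi(y_i)\big)+(\oE\psi'-\hE\psi')\bv.
\]
Under (A2), for every $\Omega\in\cS$ we obtain
\begin{equation}\label{stein}
\|(\bd(\br)-\bv)_\Omega\|_2\le\frac{\dev(\psi)+\dev(\psi')}{\hE\psi'}\,\|\bv\|_2.
\end{equation}

\subsection{Proofs of Propositions \ref{propA} and \ref{propP}}

\begin{proof}[Proof of Proposition \ref{propA}]
We repeatedly use $\sqrt\Lambda/10\le N\le\sqrt\Lambda$, $\alpha\Lambda\le1$ and $m\ge1/(c_0\alpha^2\Lambda)$. In particular, $\alpha m\ge1/c_0$ and $N^2/m\le c_0$.

\emph{Step 1: the kernel.} Completing the square gives
\[
\E\big[e^{-(t+Z)^2/2}\cos(2k(t+Z))\big]=2^{-1/2}e^{-t^2/4}e^{-k^2}\cos(kt).
\]
Since the Fej\'er kernel is nonnegative, it follows that
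\begin{equation}\label{fejer}
h(t):=\E w(t+Z)=e^{-t^2/4}\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\cos(kt)\ge0,\qquad h(0)=N.
\end{equation}
Also $\|h''\|_\infty\le CN^3$ and $0\le\int w=\int h\le2\sqrt\pi\sum_ke^{-k^2}\le C$.

For $|k|<N$ we have $k^2\le\Lambda/100$. Hence $|w(y)|\le\sqrt2Ne^{\Lambda/100}e^{-y^2/2}$ and $\int|w'|\le CN^2e^{\Lambda/100}$. Because $R^2=9\Lambda$, we get
\begin{equation}\label{tail}
\sup_{|y|>R}|w(y)|\le\alpha N/8,\qquad|\psi(R)|\le\tfrac12\int w+\int_R^\infty|w|+2\le C.
\end{equation}
For each $g\in\{\psi\iota,\psi',\chi,\iota/R\}$, the first factor on the right of \eqref{bv} is at most $CN^2e^{\Lambda/100}\le C\alpha^{-1/50}$.

\emph{Step 2: deviations.} Let $\cS$ consist of all sets of size $k=\min\{2K,n\}$, so that $k+\log|\cS|\le4K\log(en/K)$. Put $\Delta=4C_0c_0\alpha^2\Lambda$. For small $c_0$ we have $\sqrt\Delta\le C\sqrt{c_0}\,\alpha N\le\alpha^{2/25}$. Apply Lemma \ref{lemdev} with $\beta=1$ and with $\beta=\alpha^{2/25}$. The total failure probability is at most $2e^{-\Delta m/3}\le e^{-\Delta m/4}\le\exp(-c_0m\alpha^2\Lambda)$. We work on the complementary event.

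In \eqref{small} we have $\dev(\II_{B_0})\le C\sqrt{c_0}\,\alpha N\alpha^{1/50}\le\alpha/2$. So (A1) holds.

For arbitrary $(\bv,\sigma)$ put
\[
P=\oE\iota,\qquad\Gamma=\alpha N+P/R,
\]
and let $g$ be one of the four functions of Step 1. If $P\le\alpha^{2/25}$, then \eqref{bv} and the case $\beta=\alpha^{2/25}$ give $\dev(g)\le C\sqrt\Delta$. Otherwise the case $\beta=1$ gives $\dev(g)\le C\sqrt\Delta\,\alpha^{-1/50}\le C\sqrt\Delta\,\alpha^{-1/10}P$. Since $\alpha^{9/10}NR\le C$, in both cases
\[
\dev(g)\le C\sqrt{c_0}\,(\alpha N+\alpha^{9/10}NP)\le C\sqrt{c_0}\,\Gamma.
\]
Moreover $\psi-\psi\iota=\psi(R)(\II_{(R,\infty)}-\II_{(-\infty,-R)})$, and by \eqref{tail} this function has $\dev\le C\sqrt\Delta$. For small $c_0$ we conclude that, for all $(\bv,\sigma)$,
\begin{equation}\label{devs}
\max\{\dev(\psi),\dev(\psi'),\dev(\chi),\dev(\iota/R)\}\le\Gamma/80.
\end{equation}

\emph{Step 3: the correct scale passes the test.} Take $\sigma=\sigma_*$ and $\kappa=\|\bv\|_2/\sigma_*$, so that $0\le\kappa^2-1\le3/m$. By \eqref{fejer},
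\[
\E w(y_i)=\E h\big(\eta_i/\sigma+\sqrt{\kappa^2-1}\,Z\big)\ge0.
\]
If $\eta_i=0$, this is at least $N-CN^3/m\ge7N/8$. With \eqref{tail} we obtain
\[
\oE\chi\ge\tfrac78\alpha N-\tfrac18\alpha N+P/R\ge\tfrac34\Gamma.
\]
By \eqref{devs}, $\hE\chi\ge\Gamma/2\ge J$. This proves (A2).

\emph{Step 4: the selected scale is reliable.} Now take $\sigma=\sigma(\br)$, with the corresponding $P$ and $\Gamma$. Since $\psi'=\chi+\iota/R$, \eqref{test} and \eqref{devs} give
\[
\hE\psi'\ge\alpha N/2+P/R-\Gamma/80\ge\Gamma/4.
\]
So \eqref{stein} yields (A3) with $\delta=(2/80)/(1/4)=1/10$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propP}]
Put $\tau=\|(\bx_0)_{S\setminus\Omega}\|_2$. For $\bu$ supported in $\Omega$, put $e(\bu)=\|(\bu-\bx_0)_\Omega\|_2$. By (A3), one inner step leads from $\bu$ to a vector with $e\le\delta(e(\bu)+\tau)$, and
\begin{equation}\label{sel}
\big|\,\|\bd(\bb-\bA\bu)_\Omega\|_2-e(\bu)\big|\le\delta(e(\bu)+\tau).
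\end{equation}

Consider a round $t$ in which $W\supseteq T^c$. Let $M=\|\be_W\|_\infty$, and let $\bu$ be the least squares solution. Comparing $\bu$ with $(\bx_0)_\Omega$ and using (A1), we find
\[
\|(\bA(\bx_0-\bu))_W\|_2\le\|(\bb-\bA\bu)_W\|_2+\|\be_W\|_2\le m\tau+2\sqrt m\,M\le m(\tau+M).
\]
By (A1) and \eqref{qup}, $\|\bx_0-\bu\|_2\le m^2(\tau+M)$. Since $\delta^{L-1}\le m^{-5}$, the $L$ inner steps give
\[
e(\bu^t)\le\delta m^{-3}(\tau+M)+\tfrac{10}9\delta\tau.
\]

If $M\le m^2\tau$, then $e(\bu^t)\le2\delta\tau$. If $M>m^2\tau$, then $\|\bx_0-\bu^t\|_2\le2M/m^2$, and hence $\|\bA(\bx_0-\bu^t)\|_\infty\le2M/m<M/2$. In the second case every clean row has absolute residual below $M/2$, and some row of $W$ has absolute residual above $M/2$. The deleted row is then an outlier, and $W\supseteq T^c$ persists.

The second case can occur at most $|T|\le m-1$ times in succession. So some round has $e(\bu^t)\le2\delta\tau$. By \eqref{sel}, that round has $\|\bd(\bb-\bA\bu^t)_\Omega\|_2\le3.2\,\delta\tau$. The output $\bx$ obeys the same bound, and \eqref{sel} gives $0.9\,e(\bx)\le4.2\,\delta\tau$.
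\end{proof}

\subsection{Proof of Theorem \ref{thmA}}

\begin{proof}
Condition \eqref{mA} gives $s\le K$. We work on the event of Proposition \ref{propA}, which does not involve $\bx_0$. Put $U_k=S\setminus S^k$ and $\tau_k=\|(\bx_0)_{U_k}\|_2$. By Proposition \ref{propP}, and trivially for $k=0$,
\begin{equation}\label{sand}
\tau_k\le\|\bx_0-\bx^k\|_2\le\sqrt{5/4}\,\tau_k.
\end{equation}
Let $\bz=\bx^k+\bd(\bb-\bA\bx^k)$. Since $K\ge s$, the choice of $S^{k+1}$ gives $\|\bz_{S\setminus S^{k+1}}\|_2\le\|\bz_{S^{k+1}\setminus S}\|_2$. By (A3),
\[
\tau_{k+1}\le\|(\bz-\bx_0)_{S\setminus S^{k+1}}\|_2+\|(\bz-\bx_0)_{S^{k+1}\setminus S}\|_2\le\frac{\sqrt2}{10}\|\bx_0-\bx^k\|_2.
\]
As $\sqrt{5/2}/10<1/6$, both $\tau_k$ and $\|\bx_0-\bx^k\|_2$ shrink by a factor of at least $6$ in each iteration.

Suppose that $\tau_0,\dots,\tau_k$ are positive. For each $i\le k$ we have $\sum_{i<l\le k}\tau_l^2<\tau_i^2$. So $U_i$ contains an index that lies in none of $U_{i+1},\dots,U_k$. These $k+1$ indices are distinct elements of $S$, whence $k\le s-1$. Also, if $x_{\min}$ is the smallest nonzero magnitude in $\bx_0$, then $x_{\min}\le\tau_k\le6^{-k}\lambda\sqrt s\,x_{\min}$, whence $k\le\log_6(\lambda\sqrt s)$.

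Thus $\tau_k=0$ within the stated number of iterations. By \eqref{sand} and (A1), the algorithm stops at the first such $k$ and returns $\bx_0$.
\end{proof}

\section{Proof for the Sharp Constant}

\subsection{Proof of Proposition \ref{propI}}

\begin{proof}
Write $f=f_G$ and $\zeta=-f'/f$. If $Y=Z+\eta$ with $\eta\sim G$ independent of $Z$, then $\zeta(Y)=\E[Z\mid Y]$. Thus $\cI(G)=\E\zeta(Y)^2\le1$. For bounded Lipschitz $\psi$, integration by parts gives
\begin{equation}\label{var}
\cI(G)=\int(2\psi'-\psi^2)f+\int(\psi-\zeta)^2f.
\end{equation}
Since $C_c^\infty$ is dense in $L^2(f)$, we have $\cI(G)=\sup_{\psi\in C_c^\infty}\int(2\psi'-\psi^2)f$. This holds for every nonzero finite measure $G$. It shows that $\cI$ is convex and subadditive.

(i) Convexity of $I$ follows from that of $\cI$. The lower bound follows from
\begin{equation}\label{sup}
\alpha\varphi(0)\le\|f\|_\infty\le\tfrac12\int|f'|\le\tfrac12\sqrt{\cI(G)}.
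\end{equation}

(ii) Fix $\gamma\in(0,1)$ and let $\alpha\to0$. Implied constants may depend on $\gamma$.

\emph{Lower bound.} Let $G(\{0\})\ge\alpha$ and write $\cI=\cI(G)$. We may assume $\cI\le\alpha^2\log(1/\alpha)$. Choose a smooth, real, even function $u$ supported in $[-\frac12,\frac12]$, with $\int u=1$ and $\int u^2\le1+\gamma$. Put
\[
\omega^2=(1-\gamma)\log(1/\alpha),\qquad H(t)=\Big(\int u(\xi)e^{i\omega t\xi}\,d\xi\Big)^2.
\]
Then $H\ge0$, $H(0)=1$ and $\int H\le2\pi(1+\gamma)/\omega$. The Fourier transform $\widehat H$ is smooth and supported in $[-\omega,\omega]$, and both $\widehat H$ and its derivative are $O(1)$. Define the Schwartz function $g$ by $\widehat g(\xi)=e^{\xi^2/2}\widehat H(\xi)$. Then $g*\varphi=H$ and $\int g=\int H$.

Let $\Psi(y)=\int_{-\infty}^yg-\II_{\{y>0\}}\int g$. Its Fourier transform is $(\widehat g(\xi)-\widehat g(0))/(i\xi)$. This is $O(1)$ for $|\xi|\le1$ and $O(e^{\omega^2/2}/|\xi|)$ elsewhere, so $\|\Psi\|_{L^2}=O(\alpha^{-(1-\gamma)/2})$. Integration by parts, the Cauchy--Schwarz inequality and \eqref{sup} give
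\[
\alpha\le\int H\,dG=\int gf=f(0)\int H-\int\Psi f'\le\frac{\pi(1+\gamma)}\omega\,\cI^{1/2}+\|\Psi\|_{L^2}\,\cI^{3/4}.
\]
The last term is $O(\alpha^{1+\gamma/2}\log^{3/4}(1/\alpha))=o(\alpha)$. Hence, uniformly in $G$,
\[
\cI\ge(1-o(1))\frac{1-\gamma}{(1+\gamma)^2}\,\frac{\alpha^2\log(1/\alpha)}{\pi^2}.
\]

\emph{Upper bound.} We replace a Laplace law near the origin by a lattice measure. Put
\[
\omega=(1+\gamma)\sqrt{\log(1/\alpha)},\quad\beta=\frac{(1+\gamma)\alpha\omega}\pi,\quad
g_0(t)=\frac\beta2e^{-\beta|t|},\quad g_1(t)=\frac\beta2e^{-\beta^2/(2\gamma)}e^{-\gamma t^2/2}.
\]
Then $g_1\le g_0$, so
\[
G_0=(g_0-g_1)\,dt+\frac{2\pi}\omega\sum_{k\in\mathbb Z}g_1(2\pi k/\omega)\,\delta_{2\pi k/\omega}
\]
is a positive measure, and $G_0(\{0\})=(1+\gamma-o(1))\alpha$. By Poisson summation, $\varphi*G_0=f_0+f_1$, where $f_0=\varphi*g_0$ and
\[
f_1(y)=\frac{g_1(0)}{\sqrt{1+\gamma}}\sum_{k\ne0}\exp\Big(-\frac{\gamma y^2+k^2\omega^2-2ik\omega y}{2(1+\gamma)}\Big).
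\]
We have $f_0(y)\ge\frac\beta2e^{-\beta|y|-\beta}$, $|f_0'|\le\beta f_0$, and
\[
|f_1(y)|+|f_1'(y)|=O\big(\beta\omega\,\alpha^{(1+\gamma)/2}(1+|y|)e^{-\gamma y^2/4}\big).
\]
Therefore $\sup|f_1|/f_0=o(1)$ and $\int(f_1')^2/f_0=O(\beta\omega^2\alpha^{1+\gamma})=o(\beta^2)$. It follows that $G_0$ has mass $1+o(1)$ and that $\cI(G_0)\le(1+o(1))\beta^2$. After normalization, $G_0$ is feasible in \eqref{Idef} for small $\alpha$. Thus
\[
I(\alpha)\le(1+o(1))(1+\gamma)^4\,\frac{\alpha^2\log(1/\alpha)}{\pi^2}.
\]
Letting $\gamma\to0$ proves the asymptotic formula. Part (i) covers $\alpha$ bounded away from zero.

(iii) The maximum in \eqref{lad} is attained at some $t\in(0,\infty)$. Let $\psi(y)=\max\{-t,\min\{y,t\}\}$. Then $2\psi'-\psi^2\ge-t^2$, and $\E(2\psi'-\psi^2)(Z)=1-\E(|Z|-t)_+^2$. Since $f\ge\alpha\varphi$, \eqref{var} gives
\[
\cI(G)\ge I_1(\alpha)+\alpha\int(\psi-\zeta)^2\varphi.
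\]
Take a minimizing sequence in \eqref{Idef} that converges vaguely. Its limit has mass at least $\alpha$ at zero, so the functions $\zeta$ converge pointwise to a real analytic function $\zeta_\infty$. As $\psi$ is not analytic, Fatou's lemma gives $I(\alpha)\ge I_1(\alpha)+\alpha\int(\psi-\zeta_\infty)^2\varphi>I_1(\alpha)$.

(iv) For $\psi\in C_c^\infty$, the function $k_\psi(t)=\E(2\psi'-\psi^2)(t+Z)$ is continuous on $\R\cup\{\infty\}$, with $k_\psi(\infty)=0$. The probability measures on this compact space with mass at least $\alpha$ at zero form a compact convex set. The payoff $\int k_\psi\,dG$ is continuous and affine in $G$, and concave in $\psi$. By the minimax theorem \cite{Fan},
\[
\sup_\psi\min_G\int k_\psi\,dG=\min_G\sup_\psi\int k_\psi\,dG=\min_G\cI(G|_\R).
\]
Replace the mass at infinity by a centered Gaussian of variance $V$. Subadditivity gives $I(\alpha)\le\cI(G|_\R)+1/(1+V)$. Letting $V\to\infty$ shows that the common value above is at least $I(\alpha)>0$. This proves (iv).
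\end{proof}

\subsection{Proofs of Proposition \ref{propB} and Theorem \ref{thmB}}

\begin{proof}[Proof of Proposition \ref{propB}]
Recall that $\delta=\epsilon/100$. Apply Lemma \ref{lemdev} with $\cS=\{S\}$, $\beta=1$ and a small constant $\Delta=\Delta(\alpha,\epsilon)$. The functions $\psi,\psi',\chi$ are fixed elements of $C_c^\infty$. By \eqref{bv}, applied on an interval containing their supports, we may choose $\Delta$ so that for all $(\bv,\sigma)$
\[
\max\{\dev(\psi),\dev(\psi'),\dev(\chi)\}\le\delta J/4,\qquad\dev(\II_{B_0})\le\alpha/2.
\]
Choose $c_1\le\Delta/C_0$ so small that $m\ge1/c_1$ implies $\alpha m\ge36$ and $\|\chi'\|_\infty/m\le\delta I(\alpha)/2$. Then (A1) follows from \eqref{small}.

The empirical law of the numbers $\eta_i/\sigma_*$ has mass at least $\alpha$ at zero. At $\sigma=\sigma_*$, \eqref{minimax} therefore gives
\[
\hE\chi\ge(1-\delta)I(\alpha)-\|\chi'\|_\infty/m-\delta J/4\ge J,
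\]
which proves (A2). At $\sigma=\sigma(\br)$, the test gives $\hE\psi'\ge J/2$. So \eqref{stein} proves (A3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Since $m\ge2s\log n$, Proposition \ref{propB} applies for large $n$. Its event depends only on the columns in $S$. Condition on these columns and assume that the event holds.

Consider an auxiliary run of GSP in which each new index is selected from $S\setminus S^k$ only. This run is determined by the columns in $S$. For $k<s$, put $\bv=\bx_0-\bx^k$, $\bd=\bd(\bb-\bA\bx^k)$ and $\tau=\|(\bx_0)_{S\setminus S^k}\|_2>0$. By (A1), the run does not stop at such a $k$. By Proposition \ref{propP}, $\|\bv\|_2\le(1+5\delta)\tau$, and the run stops at $k=s$ with $\bx^s=\bx_0$. By (A3),
\begin{equation}\label{signal}
\max_{j\in S\setminus S^k}|d_j|\ge\frac{\tau-\delta\|\bv\|_2}{\sqrt s}\ge\frac{(1-6\delta)\|\bv\|_2}{\sqrt s}.
\end{equation}

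For $j\notin S$, the coordinate $d_j$ is conditionally a centered Gaussian variable with variance $\sigma^2\hE\psi^2/(m(\hE\psi')^2)$, where $\sigma$ is the selected scale. The test \eqref{test} gives
\[
(\hE\psi')^2\ge\hE\psi^2\cdot(2\hE\psi'-\hE\psi^2)\ge J\,\hE\psi^2.
\]
By (A2), the variance is at most $\|\bv\|_2^2/(mJ)$. The probability that $|d_j|$ reaches the right side of \eqref{signal}, for some $k<s$ and $j\notin S$, is therefore at most
\[
ns\exp\Big(-\frac{(1-6\delta)^2mJ}{2s}\Big)\le(ns)^{1-(1-14\delta)(1+\epsilon/2)}\le(ns)^{-\epsilon/4}.
\]
Outside this event, GSP coincides with the auxiliary run, by induction on $k$. The total failure probability is at most $n^{-2c_1}+n^{-\epsilon/4}$, which is at most $n^{-c}$ for a suitable $c>0$ and large $n$.
\end{proof}

\section{Proof for the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thmC}]
Write $\cI=\cI(G)\le1$ and $\theta=\epsilon/12$.

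\emph{Step 1: likelihood ratios of few columns.} Condition on $\bx_0$, and let $U\subseteq S$ with $1\le|U|\le D$. Put $\rho=\|(\bx_0)_U\|_2^2$, so that $\rho\le(1+\theta)|U|/s\le2c\,\cI^2\le1/2$. Let $L_U$ be the likelihood ratio of $\bb$ and the columns in $U$, under $\PP(\cdot\mid\bx_0)$ against $\QQ$. Under $\QQ$ it is a product of $m$ independent copies of a one-row ratio $1+X$.

For one row $\ba$, put $Z=\ba^\top\bx_0$, $V=\ba^\top(\bx_0)_U/\sqrt\rho$ and $Y=Z+\eta$. Let $h_k$ be the orthonormal Hermite polynomials. By Mehler's formula, $(V,Z)$ has density $\sum_{k\ge0}\rho^{k/2}h_k(v)h_k(z)$ relative to the product of its marginals. Averaging over $Z$ given $Y$ yields
\[
X=\sum_{k\ge1}\rho^{k/2}h_k(V)\zeta_k(Y)\quad\text{in }L^2(\QQ),\qquad\zeta_k(y)=\E_\PP[h_k(Z)\mid Y=y].
\]
Here $\E\zeta_1^2=\cI$, $\E\zeta_k^2\le1$ and $\E|\zeta_1|^3\le\E|Z|^3$. Let $X_1$ be the first term of the series. Under $\QQ$ we get
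\begin{equation}\label{mom}
\E X=0,\qquad\E X^2\le\rho\cI+2\rho^2,\qquad\E\min\{|X|^3,X^2\}\le8\E|X_1|^3+8\E(X-X_1)^2\le C\rho^{3/2}.
\end{equation}

\emph{Step 2: truncation.} We claim that there are $H\ge1$ and events $\cE_U$, each determined by $\bx_0$, $\bb$ and the columns in $U$, such that
\begin{equation}\label{trunc}
\E_\QQ[L_U^2\II_{\cE_U}]\le H^{|U|},\qquad Hs^2/n\to0,\qquad\PP(\cE)\to1,\quad\text{where }\cE=\bigcap_{U\subseteq S,\ 1\le|U|\le D}\cE_U.
\end{equation}

In case (ii), let each $\cE_U$ be the whole space and put $H=(n/s^2)^{2/3}$. For small $c$, \eqref{mom} gives $\E_\QQ L_U^2\le\exp((1+\theta)^2m\cI|U|/s)\le H^{|U|}$.

In case (i), put $H=n^{1-\theta}$ and $\cE_U=\{L_U\le H^{|U|}\}$. The first two claims hold if $c\le\theta^2/2$. For the third we use, for $x\ge-1$,
\[
(1+x)^{1+\theta}\le1+(1+\theta)x+\tfrac12\theta(1+\theta)x^2+\theta\min\{|x|^3,x^2\}.
\]
For $x\ge0$ this is Taylor's theorem. For $-1\le x<0$ it follows from the binomial series, because $\sum_{k\ge2}|\binom{1+\theta}k|=\theta$. By \eqref{mom} and $\sqrt\rho\le\sqrt{2c}\,\cI$, for small $c$ we obtain
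\[
\E_\QQ(1+X)^{1+\theta}\le\exp\big(\tfrac12\theta(1+2\theta)\rho\cI\big).
\]
Now $m\cI/(2s)\le(1-6\theta)\log n$, and $(1-6\theta)(1+\theta)(1+2\theta)\le1-2\theta$. Markov's inequality gives
\[
\PP(\cE_U^c\mid\bx_0)\le H^{-\theta|U|}\,\E_\QQ L_U^{1+\theta}\le n^{-\theta^2|U|}.
\]
Hence $\PP(\cE^c)\le\sum_{\ell\ge1}(sn^{-\theta^2})^\ell\to0$. This proves \eqref{trunc}.

\emph{Step 3: orthogonal decomposition.} We may assume $\E_\QQ F=0$. Let $\|\cdot\|$ be the norm of $L^2(\QQ)$. The Hoeffding decomposition over the columns, conditional on $\bb$, gives
\[
F=\sum_{|U|\le D}F_U,\qquad\|F\|^2=\sum_U\|F_U\|^2.
\]
Here $F_U$ depends on $\bb$ and the columns in $U$, and it has mean zero in each of those columns. The first identity also holds $\PP$-almost surely. Indeed, it is obtained term by term, and the $\PP$-law of $\bb$ and any $D$ columns is absolutely continuous with respect to their $\QQ$-law.

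Condition on $\bx_0$. If $U\not\subseteq S$, some column in $U$ is independent of $\bb$, $\cE$ and the other columns, so $\E_\PP[F_U\II_\cE\mid\bx_0]=0$. Integrability here follows from \eqref{trunc} applied to $U\cap S$, with $L_\emptyset=1$. If $\emptyset\ne U\subseteq S$, then \eqref{trunc} gives
\[
|\E_\PP[F_U\II_\cE\mid\bx_0]|\le\E_\QQ[|F_U|L_U\II_{\cE_U}]\le H^{|U|/2}\|F_U\|.
\]
The term $F_\emptyset$ is centered and has the same law under both measures. Thus $|\E_\PP F_\emptyset\II_\cE|\le\|F\|\sqrt{\PP(\cE^c)}$. Since $\PP(U\subseteq S)\le(s/n)^{|U|}$, the Cauchy--Schwarz inequality yields
\begin{align*}
|\E_\PP F\II_\cE|&\le\|F\|\sqrt{\PP(\cE^c)}+\|F\|\Big(\sum_{\ell\ge1}\binom n\ell\Big(\frac sn\Big)^{2\ell}H^\ell\Big)^{1/2}\\
&\le\|F\|\Big(\sqrt{\PP(\cE^c)}+\sqrt{e^{Hs^2/n}-1}\Big)=o(1)\|F\|.
\end{align*}
Finally, $|\PP(\cE)\E_\PP F-\E_\PP F\II_\cE|\le\sqrt{\PP(\cE^c)\Var_\PP F}$. As $\PP(\cE)\to1$, the theorem follows.
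\end{proof}

\end{document}
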